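# The Critical Decay Exponent of the Smoothing Parameter in Iteratively Re-weighted Least Squares Is Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast the smoothing parameter $\varepsilon_k$ of iteratively re-weighted least squares (IRLS) may tend to zero if the algorithm is to minimize the $\ell_1$ norm over every closed convex set. The usual descent argument covers the schedules $\varepsilon_k=k^{-p}$ with $p\le1$. We show that the critical exponent is $p=3$. For $0<p<3$, IRLS reaches the minimum in every dimension, on every closed convex set and from every initial point. For $1<p<3$, the iterates themselves converge and the error in the objective is $o(1/k)$. For each $p>3$, we construct a compact convex set in $\mathbb R^4$ on which IRLS converges to a non-optimal point, both from the least-squares solution and from all nearby initial points. The results extend to arbitrary non-increasing schedules, with $p$ the lower decay exponent. The schedule $k^{-3}$ itself is left undecided.

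## I. Introduction

Iteratively re-weighted least squares (IRLS) is among the oldest methods of sparse recovery [2], [3]. It replaces $\ell_1$ minimization by a sequence of quadratic problems with weights $(x_i^2+\varepsilon^2)^{-1/2}$. Babadi, Ba, Purdon and Brown [1] identified these steps with Expectation-Maximization steps for a Gaussian scale mixture, and analyzed them on an abstract convex constraint set.

A fixed $\varepsilon>0$ leads to the minimizer of a smoothed norm, so $\varepsilon$ must vanish if the bias is to be removed. In that case, Section IV-B and Appendix B of [1] show only that a limit point is optimal among the feasible points vanishing off its support. The authors caution that a general vanishing sequence need not produce the right answer. This raises the question of which prescribed sequences are safe on every constraint set.

Earlier guarantees are of three kinds. For fixed smoothing, convergence on convex sets was proved by Bissantz et al. [4] and Beck [5]. Beck's error bound is of order $1/(\varepsilon k)$, which gives $k^{-1/2}$ when balanced against the bias. For smoothing adapted to the iterates, convergence under affine constraints and a null space property was proved by Daubechies et al. [3] and refined in [6], [7]. Adaptive rules are also analyzed in [8] for the nuclear norm and in [9] for penalized least squares. For prescribed schedules, the closest result known to us is that of Diening et al. [10] on the relaxed Kačanov iteration. Their algebraic schedules correspond, in the $\ell_1$ limit, to non-summable sequences $\varepsilon_k$. On the negative side, Straszak and Vishnoi [11] showed that unsmoothed IRLS can fail when an entry becomes exactly zero, and Aravkin et al. [6] showed that the adaptive rule of [3] can stall at a positive $\varepsilon$.

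In this work, we show that $\varepsilon_k=k^{-p}$ is safe for $0<p<3$ (Theorem 6) and unsafe for $p>3$ (Theorem 7). No sparsity, null space property or regularity of the constraint set is assumed. To our knowledge, neither the range $1<p<3$ nor the failure of a polynomial schedule was known. The descent inequality alone does not reach this range, because the decrease it guarantees at step $k$ is of order $\varepsilon_k$, which is summable. We use instead a second-order property of the iteration, together with an induction over time scales.

Section II defines the algorithm and derives the inequality on which the analysis rests. Section III treats summable schedules and describes what a failure must look like. Sections IV and V prove the two main theorems, and Section VI concludes.

## II. IRLS with a Vanishing Smoothing Parameter

### A. Definition

Let $\mathcal C\subseteq\mathbb R^M$ be non-empty, closed and convex, and let $F^*:=\min_{x\in\mathcal C}\|x\|_1$. A *schedule* is a non-increasing sequence $\{\varepsilon_k\}_{k\ge0}$ of positive numbers tending to zero.

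**Definition 1.** Given a schedule and $x^{(0)}\in\mathbb R^M$, the IRLS iterates are

$$
x^{(k+1)}:=\arg\min_{x\in\mathcal C}\sum_{i=1}^M\frac{x_i^2}{y_{k,i}},\qquad y_{k,i}:=\sqrt{\big(x_i^{(k)}\big)^2+\varepsilon_k^2}. \tag{1}
$$

This is the algorithm of [1] with $\nu=1$ and iteration-dependent smoothing. For $k\ge1$, put $g_{k,i}:=x_i^{(k)}/y_{k-1,i}$. The point $x^{(k)}\in\mathcal C$ is characterized by

$$
\langle g_k,\,z-x^{(k)}\rangle\ge0\quad\text{for all }z\in\mathcal C. \tag{2}
$$

**Definition 2.** A schedule is *universal* if $\|x^{(k)}\|_1\to F^*$ for every $M$, every $\mathcal C$ and every $x^{(0)}$. Its *decay exponent* is

$$
p:=\liminf_{k\to\infty}\frac{\ln(1/\varepsilon_k)}{\ln k}\in[0,\infty].
$$

### B. IRLS in terms of its weights

We work with the reciprocal weights $y_k\in\mathbb R^M$. Define

$$
F_k:=\sum_i y_{k,i},\qquad r_{k,i}:=\frac{y_{k+1,i}-y_{k,i}}{y_{k,i}},\qquad D_k:=\sum_i y_{k,i}r_{k,i}^2 .
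$$

These are the smoothed objective, the relative growth rates and the squared speed of the iteration. Note that $\|x^{(k)}\|_1\le F_k\le\|x^{(k)}\|_1+M\varepsilon_k$.

**Proposition 3.** For all $j>k\ge1$ and $z\in\mathcal C$, with $|z|$ taken entrywise,

$$
F_{k+1}+D_k\le F_k, \tag{3}
$$

$$
\sum_{l=k}^{j-1}D_l\le\langle r_k,\,y_j-y_k\rangle+M(\varepsilon_k-\varepsilon_j), \tag{4}
$$

$$
F_{k+1}+D_k-\|z\|_1\le\langle r_k,\,|z|-y_k\rangle+M\varepsilon_{k+1}. \tag{5}
$$

*Proof:* Let $e\ge0$ and $\zeta_i:=\sqrt{z_i^2+e^2}$. The Cauchy-Schwarz inequality in $\mathbb R^2$ gives $y_{k+1,i}\zeta_i\ge x_i^{(k+1)}z_i+\varepsilon_{k+1}e$. Using Eq. (2) and $y_{k,i}\ge\varepsilon_{k+1}$, we get

$$
\sum_i\frac{y_{k+1,i}}{y_{k,i}}(\zeta_i-y_{k+1,i})\ge\sum_i\frac{\varepsilon_{k+1}(e-\varepsilon_{k+1})}{y_{k,i}}\ge-M(\varepsilon_{k+1}-e)_+ .
$$

Since $y_{k+1,i}/y_{k,i}=1+r_{k,i}$ and $\langle r_k,y_{k+1}\rangle=\langle r_k,y_k\rangle+D_k$, this reads

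$$
F_{k+1}+D_k-\sum_i\zeta_i\le\langle r_k,\,\zeta-y_k\rangle+M(\varepsilon_{k+1}-e)_+ . \tag{6}
$$

The choice $(z,e)=(x^{(k)},\varepsilon_k)$ gives Eq. (3). The choice $(x^{(j)},\varepsilon_j)$ gives Eq. (4), because $F_{k+1}-F_j\ge\sum_{l=k+1}^{j-1}D_l$. The choice $e=0$ gives Eq. (5). ∎

In particular, $F_k$ decreases to a limit $F_\infty\ge F^*$, the iterates are bounded, and $\sum_kD_k<\infty$. The algorithm succeeds exactly when $F_\infty=F^*$.

## III. Convergence

### A. Summable schedules

We first show that a summable schedule forces the iterates to converge, although not necessarily to a minimizer. The proof uses a relative entropy potential, as in the analysis of damped IRLS in [11].

**Theorem 4 (Convergence of the iterates).** If $\sum_k\varepsilon_k<\infty$, then $x^{(k)}$ converges and $F_k-F_\infty=o(1/k)$.

*Proof:* Let $\bar x$ be a limit point, $S$ its support and $\xi:=|\bar x|$. Then $\|\bar x\|_1=F_\infty$. With the convention $0\ln0=0$, define

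$$
\Psi_k:=\sum_i\Big(\xi_i\ln\frac{\xi_i}{y_{k,i}}-\xi_i+y_{k,i}\Big).
$$

Each summand is non-negative, and $\Psi_k\to0$ along a subsequence. There is a constant $\psi>0$ such that $\Psi_k\le\psi$ implies $y_{k,i}\ge\xi_i/2$ for all $i\in S$.

Suppose that $\Psi_k\le\psi$ and $k$ is large. Then $r_{k,i}^2\le2D_k/\xi_i\le1/4$ on $S$. Since $-\ln(1+r)\le-r+r^2$ for $|r|\le1/2$,

$$
\Psi_{k+1}-\Psi_k=\langle r_k,y_k\rangle-\sum_{i\in S}\xi_i\ln(1+r_{k,i})\le-\langle r_k,\,\xi-y_k\rangle+2D_k .
$$

Eq. (5) with $z=\bar x$ now yields

$$
\Psi_{k+1}+(F_{k+1}-F_\infty)\le\Psi_k+D_k+M\varepsilon_{k+1}. \tag{7}
$$

Start from a large index at which $\Psi_k$ and the tail of the series $\sum(D_k+M\varepsilon_{k+1})$ are both below $\psi/2$. By induction, Eq. (7) holds at all later indices. It follows that $\Psi_k\to0$ and $\sum_k(F_k-F_\infty)<\infty$. The terms of the last series are non-increasing, so they are $o(1/k)$.

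From $\Psi_k\to0$ we obtain $|x^{(k)}|\to\xi$. To control the signs, we use the standard estimate of [3]. Concavity of the square root and Eq. (2) give

$$
F_{k+1}-F_k\le\sum_i\frac{(x_i^{(k+1)})^2-(x_i^{(k)})^2}{2y_{k,i}}\le-\sum_i\frac{(x_i^{(k+1)}-x_i^{(k)})^2}{2y_{k,i}} .
$$

Hence $x^{(k+1)}-x^{(k)}\to0$, and the signs on $S$ are eventually constant. ∎

### B. Necessary conditions for failure

**Proposition 5.** Suppose that $F_\infty>F^*$. Then:

(i) there is a $\delta>0$ such that $\max_ir_{k,i}\ge\delta$ for all large $k$;

(ii) $\sum_k\varepsilon_k<\infty$;

(iii) $\mathcal C$ has at least two distinct unit normal vectors at $\lim_kx^{(k)}$.

*Proof:* Let $z$ be a minimizer. Since $|\langle r_k,y_k\rangle|\le\sqrt{D_kF_k}\to0$, Eq. (5) gives $\liminf_k\langle r_k,|z|\rangle\ge F_\infty-F^*>0$. This proves (i) and shows that $F^*>0$. By (i), $D_k\ge\delta^2\varepsilon_k$ for large $k$, which proves (ii). The iterates therefore converge.

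For (iii), Eq. (2) and the Cauchy-Schwarz inequality give

$$
\|g_k\|_\infty F^*\ge\langle g_k,x^{(k)}\rangle\ge\|x^{(k)}\|_1^2/F_{k-1}\to F_\infty .
$$

Thus $\liminf_k\|g_k\|_\infty>1$. Every limit point of $g_k/\|g_k\|_\infty$ is an inner normal of $\mathcal C$ at the limit of the iterates. If there were only one normal direction, this sequence would converge, and some fixed $i$ would satisfy $\liminf_k|g_{k,i}|>1$. But $y_{k,i}\ge|g_{k,i}|\,y_{k-1,i}$, so $y_{k,i}$ would be unbounded. ∎

### C. Discussion

By (ii), every non-summable schedule is universal. By (iii), a failure can occur only at a corner of $\mathcal C$. For example, every schedule succeeds on the set $\{x:\|b-Ax\|_2\le\eta\}$ if some point satisfies the inequality strictly. Corners can appear once further constraints are imposed.

By (i), a failure requires some coordinate to grow by a fixed factor at every step. As the iterates are bounded, the small coordinates must take turns in growing and collapsing. The next section shows that this cannot go on at amplitudes polynomially larger than $k^{-3}$.

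## IV. Optimality for Exponents Below Three

**Theorem 6 (Universality).** Every schedule with decay exponent $p<3$ is universal. If it is also summable, as is the case when $1<p<3$, then $x^{(k)}$ converges to a minimizer of $\|x\|_1$ over $\mathcal C$, and

$$
\|x^{(k)}\|_1-F^*=o(1/k).
$$

The second assertion follows from the first and Theorem 4. To prove the first, we assume in Subsections A and B that $p<3$ and $F_\infty>F^*$, and derive a contradiction. Proposition 5 and Theorem 4 then both apply.

### A. Windows and their properties

Let $n\to\infty$ through a set of integers along which $\varepsilon_n=n^{-p+o(1)}$. The objects below depend on $n$, and we pass to subsequences freely. We write $X\lesssim Y$ if, for every $\tau>0$, we have $X\le n^\tau Y$ for all large $n$. By monotonicity and the definition of $p$,

$$
\varepsilon_k=n^{-p+o(1)},\qquad n^{-3}\le y_{k,i}\le F_1, \tag{8}
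$$

uniformly in $k\in[n/2,n]$ for large $n$. Define

$$
q:=\min(3,p+1),\qquad\beta:=\frac{q-p}{M+1}>0,\qquad\sigma_\nu:=n^{-q+\nu\beta}\quad(\nu=0,\dots,M).
$$

Each $\sigma_\nu$ is at most $n^{-p-\beta}$.

A *window* of length $m\ge1$ is a set $I=\{a,\dots,a+m-1\}$ such that $\bar I:=I\cup\{a+m\}$ lies in $[n/2,n]$. We write $\operatorname{avg}_I$ for the average over $k\in I$, and set

$$
\overline y_i(I):=\max_{k\in\bar I}y_{k,i},\quad\underline y_i(I):=\min_{k\in\bar I}y_{k,i},\quad d_i(I):=\operatorname{avg}_I\,y_{k,i}r_{k,i}^2,\quad\omega(I):=\varepsilon_a-\varepsilon_{a+m}.
$$

The argument $I$ is dropped when it is clear. The Cauchy-Schwarz inequality gives

$$
(y_{j,i}-y_{k,i})^2\le|j-k|\,m\,d_i\,\overline y_i\qquad(j,k\in\bar I). \tag{9}
$$

Let $H\subseteq\{1,\dots,M\}$ and $t\in[0,1]$, and put $\sigma:=\sigma_{|H|}$. We call $(H,t)$ *admissible* if, along some subsequence, there are windows $I$ of length $m=n^{t+o(1)}$ and real numbers $c$ such that:

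- **(W1)** $\operatorname{avg}_I|D_k-c|\lesssim\sigma m$;
- **(W2)** $d_i\lesssim\sigma m$ for $i\notin H$;
- **(W3)** $\overline y_i\le2\underline y_i$ and $d_i^3\lesssim n^{-2\beta}\sigma^2\underline y_i$ for $i\in H$;
- **(W4)** $\omega\lesssim\sigma m$.

Thus $H$ collects coordinates whose weights are nearly constant on the window. We need three facts.

First, $(\emptyset,1)$ is admissible. Take $\bar I=\{\lceil n/2\rceil,\dots,n\}$ and $c=0$. Eq. (3) and Theorem 4 give $\operatorname{avg}_ID_k=O(n^{-2})$, which yields (W1) and (W2) because $q\le3$. Eq. (8) yields (W4) because $q\le p+1$.

Second, (W1)–(W4) pass to any subwindows of length $\gtrsim m$. Indeed, the averages grow by a factor $\lesssim1$, the quantities $\overline y_i$ and $\omega$ do not increase, and $\underline y_i$ does not decrease.

Third, for fixed $H$, the admissible values of $t$ form a closed set. Suppose that admissible values $t_\nu$ tend to $t$. From the $\nu$-th sequence, select one window with $n\ge\nu$ so large that $|\ln m/\ln n-t_\nu|\le1/\nu$ and all the implicit factors are at most $n^{1/\nu}$. With the selected $n$ increasing, these windows show that $(H,t)$ is admissible.

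### B. Proof of Theorem 6

Choose an admissible pair $(H,t)$ with $|H|$ maximal and, for this $H$, with $t$ minimal. Fix corresponding windows $I$.

*Step 1: The exponent $t$ is positive.* Suppose that $t=0$, so that $m\lesssim1$. Pick $k\in I$. By Proposition 5(i), there is an $i$ with $r_{k,i}\ge\delta$, and we may take $i$ constant along a subsequence. Then $\delta^2\underline y_i\le m\,d_i$.

If $i\notin H$, (W2) gives $\underline y_i\lesssim\sigma$. If $i\in H$, (W3) gives $\underline y_i^3\lesssim\sigma^2\underline y_i$, with the same conclusion. This is impossible, since $\underline y_i\ge\varepsilon_n=n^{-p+o(1)}$ and $\sigma\le n^{-p-\beta}$.

*Step 2: The coordinates outside $H$ are small.* We claim that, for some $\gamma>0$,

$$
\overline y_i\lesssim n^{-2\gamma}\sigma m^3\qquad(i\notin H). \tag{10}
$$

Otherwise, $\overline y_i\gtrsim\sigma m^3$ along a subsequence for some $i\notin H$. By Eq. (9), $y_{j,i}\ge\overline y_i/2$ whenever $j\in\bar I$ is within distance $\overline y_i/(4md_i)$ of an index attaining the maximum. By (W2), this distance is $\gtrsim m$. Hence there is a subwindow $J$ of length $\gtrsim m$ with

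$$
\overline y_i(J)\le2\underline y_i(J),\qquad d_i(J)^3\lesssim\sigma^3m^3\lesssim\sigma^2\underline y_i(J).
$$

Since $\sigma^2=n^{-2\beta}\sigma_{|H|+1}^2$, this is (W3) for the coordinate $i$ and the set $H\cup\{i\}$. The other conditions only become weaker when $\sigma$ increases. So $(H\cup\{i\},t)$ is admissible, contrary to the choice of $H$.

*Step 3: The small coordinates recur.* Assign to each index $k$ the *color*

$$
\Big(\big\lfloor\ln y_{k,i}/(\gamma\ln n)\big\rfloor\Big)_{i\notin H}.
$$

By Eq. (8), the number of colors is bounded independently of $n$. Let $G$ be the largest number of consecutive indices of $\bar I$ that omit some color occurring in $\bar I$.

If $G\gtrsim m$ along a subsequence, pass to that subsequence and replace $\bar I$ by such a run. This preserves (W1)–(W4) and Eq. (10), and lowers the number of colors present for every $n$. After finitely many replacements, we therefore have

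$$
G\le n^{-\alpha_0}m \tag{11}
$$

for some $\alpha_0>0$ and all large $n$.

If $j,k\in\bar I$ have the same color, then $|y_{j,i}-y_{k,i}|\le\min(\overline y_i,\,n^\gamma y_{k,i})$ for $i\notin H$. Consequently,

$$
\sum_{i\notin H}\frac{(y_{j,i}-y_{k,i})^2}{y_{k,i}}\le Z:=n^\gamma\sum_{i\notin H}\overline y_i\lesssim n^{-\gamma}\sigma m^3. \tag{12}
$$

*Step 4: A scalar inequality.* Split $D_k=f_k+\lambda_k$, where $f_k$ is the contribution of the coordinates in $H$ and $\lambda_k$ that of the others. By (W2), $\operatorname{avg}_I\lambda_k\lesssim\sigma m$.

For $i\in H$, let $\rho_i:=\overline y_i/\underline y_i-1$. Eq. (9) and (W3) give $\rho_i^2\le2m^2d_i/\underline y_i$. For $k,l\in I$ and $i\in H$,

$$
2r_{k,i}(y_{l+1,i}-y_{l,i})=2y_{l,i}r_{k,i}r_{l,i}\le y_{l,i}r_{l,i}^2+(1+\rho_i)\,y_{k,i}r_{k,i}^2. \tag{13}
$$

Let $k<j$ in $\bar I$ have the same color, and consider the inner product in Eq. (4). We bound its part over $H$ by summing Eq. (13) over $l=k,\dots,j-1$. By Eq. (12), the remaining part is at most $\sqrt{\lambda_kZ}$. Multiplying by two and rearranging gives

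$$
\sum_{l=k}^{j-1}(f_l+2\lambda_l)\le(j-k)f_k+mE_k, \tag{14}
$$

where

$$
E_k:=\sum_{i\in H}\rho_i\,y_{k,i}r_{k,i}^2+\frac2m\sqrt{\lambda_kZ}+\frac{2M\omega}{m}.
$$

The first term of $E_k$ has average

$$
\sum_{i\in H}\rho_id_i\le m\sum_{i\in H}\sqrt{2d_i^3/\underline y_i}\lesssim n^{-\beta}\sigma m .
$$

The second has average $\lesssim n^{-\gamma/2}\sigma m$, by Jensen's inequality and Eq. (12). The third is $\lesssim n^{-t}\sigma m$, by (W4). Fix $\alpha\in(0,\alpha_0)$ with $2\alpha\le\min(\beta,\gamma/2,t)$. Then

$$
\operatorname{avg}_IE_k\lesssim n^{-2\alpha}\sigma m. \tag{15}
$$

*Step 5: Passage to a shorter window.* Let $h:=\lceil n^{-\alpha}m\rceil$ and $Q:=\lfloor m/(2h)\rfloor=n^{\alpha+o(1)}$. Take consecutive blocks $J_1,\dots,J_Q\subseteq I$ of length $2h$. Define

$$
\hat f_k:=f_k+\frac mhE_k,\qquad\varphi_s:=\min_{k\in J_s}\hat f_k,\qquad\theta_s:=\frac m{h^2}\sum_{l\in J_s\cup J_{s+1}}E_l\quad(s<Q).
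$$

Eq. (15) implies

$$
\sum_{s<Q}\theta_s\le2(m/h)^2\operatorname{avg}_IE_k\lesssim\sigma m. \tag{16}
$$

For $s<Q$, let $k\in J_s$ attain $\varphi_s$. Since $h>G$ by Eq. (11), the second half of $J_{s+1}$ contains an index $j$ with the color of $k$. As $j-k\ge h$, the right side of Eq. (14) is at most $(j-k)\varphi_s$. Therefore

$$
\sum_{l=k}^{j-1}(\hat f_l+2\lambda_l-\varphi_s)\le h\theta_s .
$$

The terms with $l\in J_s$ are non-negative and may be dropped. The remaining indices form the window $K_s:=\{l\in J_{s+1}:l<j\}$, whose length lies between $h$ and $2h$. We obtain

$$
\operatorname{avg}_{K_s}(\hat f_l+2\lambda_l)\le\varphi_s+\theta_s. \tag{17}
$$

On $K_s$ we have $\hat f_l\ge\varphi_{s+1}$, and so

$$
|D_l-\varphi_{s+1}|\le\hat f_l-\varphi_{s+1}+\frac mhE_l+\lambda_l .
$$

Together with Eq. (17), this yields

$$
\operatorname{avg}_{K_s}\big(|D_l-\varphi_{s+1}|+\lambda_l\big)\le\varphi_s-\varphi_{s+1}+2\theta_s. \tag{18}
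$$

We now sum Eq. (18) between suitable endpoints. Let $T_s:=\operatorname{avg}_{J_s}|\hat f_l-c|$. By (W1), (W2) and Eq. (15), the mean of $T_s$ over $s\le Q$ is $\lesssim\sigma m$. We can thus choose $s_1\le Q/3$ and $s_2\in[2Q/3,Q)$ with $T_{s_1},T_{s_2+1}\lesssim\sigma m$. The definition of $\varphi_{s_1}$ and Eq. (17) give

$$
\varphi_{s_1}\le c+T_{s_1},\qquad\varphi_{s_2}\ge c-2T_{s_2+1}-\theta_{s_2}.
$$

By Eq. (16), the sum of Eq. (18) over $s_1\le s<s_2$ is therefore $\lesssim\sigma m$. There are at least $Q/3$ terms, so the mean of the left side is $\lesssim\sigma h$.

The windows $K_s$ are disjoint and have length at least $h$. Over the same range of $s$, the mean of $d_i(K_s)$ is thus $\lesssim d_i(I)$ for each $i$, and the mean of $\omega(K_s)$ is $\lesssim\sigma h$. By Markov's inequality, there is an $s$ at which each of these $M+2$ non-negative quantities is at most $M+3$ times its mean.

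For this $s$, the window $K_s$ has length $n^{t-\alpha+o(1)}$. The bound on the left side of Eq. (18) gives (W1), with $c=\varphi_{s+1}$, and (W2). The bounds on $d_i(K_s)$ and $\omega(K_s)$ give (W3) and (W4). Hence $(H,t-\alpha)$ is admissible, which contradicts the minimality of $t$. ∎

### C. Discussion

Eq. (14) is an approximate form of the classical fact that the steps of the proximal point method do not increase in length [12]. It also explains the exponent. Informally, the large coordinates have squared speed at most of order $k^{-2}$, so at a typical step this quantity can fall by at most about $k^{-3}$. An oscillation of amplitude $\varepsilon_k$ in the small coordinates forces it to fall by about $\varepsilon_k$. The induction is needed because coordinates of intermediate size can restore the speed, on their own time scales.

The proof that $F_\infty=F^*$ uses the constraint only through Eq. (6), and so it also covers penalized problems. Let $\Phi$ be closed, proper, convex and bounded below, and let each step minimize $\Phi(x)+\frac12\sum_ix_i^2/y_{k,i}$. The subgradient inequality gives Eq. (6) with $\Phi(x^{(k+1)})-\Phi(z)$ added on the left. Add $\Phi(x^{(k)})$ to $F_k$, after normalizing $\Phi\ge0$. Lower semicontinuity gives $\Phi(\bar x)+\|\bar x\|_1\le F_\infty$, which suffices for Eq. (7). The rest of the argument is unchanged, and $\Phi(x^{(k)})+\|x^{(k)}\|_1$ tends to its minimum whenever $p<3$.

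## V. Failure for Exponents Above Three

We prescribe a trajectory and then build a convex set around it. This way of constructing counterexamples was used systematically by Bolte and Pauwels [13] for other algorithms.

**Theorem 7 (Failure in dimension four).** Suppose that a schedule satisfies

$$
\sum_k\sqrt{k\,\varepsilon_k}<\infty, \tag{19}
$$

as is the case when $p>3$. Then there is a compact convex set $\mathcal C\subset\mathbb R^4$ with the following property. Started from the point of least Euclidean norm in $\mathcal C$, or from any point in a neighborhood of it, IRLS converges to a point $\bar x$ with $\|\bar x\|_1>1.06\,F^*$.

*Proof: Regularizing the schedule.* Let $e_0:=\varepsilon_0$ and $e_{k+1}:=\max(\varepsilon_{k+1},e_k/2)$. Then $e_k\ge\varepsilon_k$ and $e_k/2\le e_{k+1}\le e_k$. Since $\sqrt{e_k}\le\sum_{j\le k}2^{(j-k)/2}\sqrt{\varepsilon_j}$, Eq. (19) holds for $\{e_k\}$ as well. Grouping terms dyadically and using monotonicity, we find

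$$
\sum_{k\ge1}\Big(\sum_{j\ge k}e_j\Big)^{1/2}\le\sum_{u\ge0}2^u\sum_{v\ge u}(2^ve_{2^v})^{1/2}\le2\sum_{v\ge0}2^{3v/2}e_{2^v}^{1/2}<\infty .
$$

Put $\kappa_k:=c\,(\sum_{j\ge k}e_j)^{1/2}$, with $c>0$ so small that $\sum_{k\ge1}\kappa_k\le10^{-3}$. This sequence is strictly decreasing, and for $k\ge1$,

$$
\kappa_{k+1}\ge\frac{\kappa_k}2,\qquad\kappa_k(\kappa_k-\kappa_{k+1})\ge\frac{c^2e_k}2,\qquad\varepsilon_{k-1}\le2e_k\le\frac{\kappa_k}{c^2}. \tag{20}
$$

Let $s_k:=1+\kappa_k$ and $t_k:=(s_k+s_{k+1})/2$. Finally, let $R\ge100/c^2$ be a large constant. All further requirements on $R$ will be independent of $k$.

*The trajectory.* We set

$$
x^{(k)}:=\begin{cases}(a_k,\ b_k,\ e_k,\ 20e_k),&k\text{ even},\\ (a_k,\ b_k,\ 20e_k,\ e_k),&k\text{ odd},\end{cases}
$$

and define $y_k$ and $g_k$ from these points by the formulas of Section II. The first two coordinates start from $(a_0,b_0):=(R,2R)$ and obey

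$$
a_k:=a_{k-1}-s_k\mu_k,\qquad b_k:=b_{k-1}+\mu_k,\qquad\mu_k:=\frac{t_ka_{k-1}/y_{k-1,1}-b_{k-1}/y_{k-1,2}}{t_ks_k/y_{k-1,1}+1/y_{k-1,2}} .
$$

The step $\mu_k$ is chosen so that

$$
g_{k,2}=t_k\,g_{k,1}. \tag{21}
$$

We claim that, for all $k\ge1$,

$$
(a_k,b_k)\in[0.99R,R]\times[2R,2.01R],\qquad R\kappa_k/3\le\mu_k\le R\kappa_k. \tag{22}
$$

Suppose that $(a_{k-1},b_{k-1})$ lies in this box. Since $\varepsilon_{k-1}\le R\kappa_k/100$, both $a_{k-1}/y_{k-1,1}$ and $b_{k-1}/y_{k-1,2}$ lie in $[1-\kappa_k/99,\,1]$. Also $t_k-1\in[3\kappa_k/4,\kappa_k]$. The numerator of $\mu_k$ therefore lies in $[0.7\kappa_k,1.1\kappa_k]$, and its denominator lies in $[1.4/R,1.6/R]$. This gives the bounds on $\mu_k$. The bound $\sum_k\kappa_k\le10^{-3}$ keeps $(a_k,b_k)$ in the box, and Eq. (22) follows by induction.

These estimates also give $g_{k,1},g_{k,2}\in[0.99,1.01]$. The entries $g_{k,3}$ and $g_{k,4}$ lie in $(0,20]$, and the larger of them is at least $20e_k/(\sqrt2\,e_{k-1})>7$.

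*The constraint set.* Let $z:=(0,\,2.6R,\,0.1R,\,0.1R)$, and let $\mathcal C$ be the closed convex hull of $z$ and all the $x^{(k)}$. It suffices to verify Eq. (2) on these generators.

Fix $k\ge1$ and $j\ne k$. By Eq. (21), the first two coordinates contribute to $\langle g_k,x^{(j)}-x^{(k)}\rangle$ the amount

$$
g_{k,1}\sum_{l=k+1}^{j}\mu_l(t_k-s_l)\quad\text{if }j>k,\qquad g_{k,1}\sum_{l=j+1}^{k}\mu_l(s_l-t_k)\quad\text{if }j<k.
$$

Every term is positive. Keep only the term $l=k+1$ in the first sum and $l=k$ in the second. By Eqs. (20) and (22), the contribution is at least

$$
0.99\cdot\frac{R\kappa_k}6\cdot\frac{\kappa_k-\kappa_{k+1}}2\ge\frac{Rc^2e_k}{25}.
$$

The last two coordinates of $x^{(j)}$ are positive, so those coordinates contribute at least $-420e_k$. For large $R$, we conclude that

$$
\langle g_k,\,x^{(j)}-x^{(k)}\rangle\ge e_k\qquad(j\ne k). \tag{23}
$$

For the remaining generator, again for large $R$,

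$$
\langle g_k,\,z-x^{(k)}\rangle\ge(0.99\cdot2.6+0.7-1.01\cdot3.01)R-420e_0\ge0.2R. \tag{24}
$$

Hence $\{x^{(k)}\}$ is the IRLS sequence on $\mathcal C$. It converges to $\bar x=(a_\infty,b_\infty,0,0)$, and $\|\bar x\|_1\ge2.99R$. On the other hand, $F^*\le\|z\|_1=2.8R$.

*The initial point.* For $j\ge1$ and large $R$,

$$
\langle x^{(0)},x^{(j)}-x^{(0)}\rangle\ge R\sum_{l=1}^j\mu_l(2-s_l)-401e_0^2\ge0.3R^2\kappa_1-401e_0^2>0.
$$

Likewise, $\langle x^{(0)},z-x^{(0)}\rangle\ge0.2R^2-401e_0^2>0$. So $x^{(0)}$ is the point of least Euclidean norm in $\mathcal C$.

For $k=1$, Eqs. (23) and (24) hold with a uniform positive margin over a bounded set of generators. They remain non-negative if $y_0$ is perturbed slightly while $x^{(1)}$ is kept fixed. Every initial point near $x^{(0)}$ therefore produces the same $x^{(1)}$, and hence the same limit. ∎

**Remark.** No entry of any iterate in this example is zero, the smoothing parameter tends to zero, and the failure survives perturbation of the initial point. The mechanism therefore differs from those in [11] and [6].

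## VI. Discussion

Theorems 6 and 7 decide universality for every schedule whose decay exponent differs from three. When $p<3$, the optimality on the support established in [1] for vanishing smoothing becomes global optimality. When $p>3$, it need not, even in dimension four. A choice such as $\varepsilon_k=\varepsilon_0(k+1)^{-2}$ requires no knowledge of the sparsity or of the constraint set. It always gives convergence to an $\ell_1$ minimizer, with objective error $o(1/k)$.

Two points remain open. The first is the boundary case $p=3$. Theorem 7 shows that some such schedules fail, for instance $k^{-3}(\ln k)^{-3}$. The proof of Theorem 6 loses factors $n^{o(1)}$ and does not decide $\varepsilon_k=k^{-3}$. We conjecture that a schedule is universal exactly when the series in Eq. (19) diverges. The second is that our rate is asymptotic. The proof gives no explicit bound, in terms of $M$ and $\mathcal C$, on how long the iterates may remain near a non-optimal corner.
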